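# Persistence Images of Integer Diagrams: Optimal $L^1$ Distortion over All Weights and Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *persistence image* (PI) replaces each point of a persistence diagram by a weighted translate of one probability density, and integrates the sum over pixels. Distances between PIs are known to be bounded above by a multiple of the 1-Wasserstein distance. We determine how closely the two distances can be made to agree. Our setting is the $L^1$ norm, diagrams of any finite cardinality with births and deaths in $\{0,\dots,n\}$, and uncropped pixel grids that subdivide the unit squares about the lattice points. For a concatenation of $k$ PIs with arbitrary weights and distributions, the least distortion is $\Theta(n^{1/(2k)}+\log n)$, uniformly in $k$ and $n$. A single PI therefore has distortion at least of order $\sqrt n$, and a radial mixture of Gaussians attains this order. For a single Gaussian the least distortion is $(1+o(1))\sqrt{5\pi/2}\;n/\sqrt{\log n}$, and attaining it forces the variance to be $(1+o(1))\pi^{-2}\log n$.

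**Keywords:** topological data analysis, persistence images, Wasserstein distance, metric distortion

## 1 Introduction

Persistent homology summarizes a filtered space by a *persistence diagram* (PD), which records when each topological feature is born and when it dies. PDs are compared by optimal matchings, whereas most learning algorithms compare vectors. The persistence images of Adams et al. (2017) connect the two. Each point $u$ of a PD contributes a term $f(u)\phi(\cdot-u)$, where $f$ is a weighting function and $\phi$ is a probability density, and the sum is integrated over the pixels of a grid.

Adams et al. prove that this map is Lipschitz for the 1-Wasserstein distance $W_1$. Such a bound cannot rank the choices of $f$ and $\phi$, since it improves whenever $f$ is scaled down. The matching scale-free quantity is the *distortion*, the ratio between the largest and smallest factors by which distances are stretched. We study it on the set $\mathcal D_n$ of finite PDs with births and deaths in $\{0,\dots,n\}$. These arise from any finite filtration with $n+1$ equally spaced levels, such as that of a grayscale picture.

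**Problem Statement:** How small can the distortion on $(\mathcal D_n,W_1)$ be made with:

1. one PI, with any weighting function and any distribution,
2. a concatenation of $k$ such PIs, or
3. one PI with a Gaussian distribution, whose choice of variance Adams et al. leave open?

We answer all three questions for the $L^1$ norm and *fine* grids. These are the grids that cover the plane and subdivide the unit squares about the lattice points (§4).

| Design | Least distortion | Reference |
|---|---|---|
| One PI, weight linear in persistence, any distribution | at least $n-1$ | Theorem 1 |
| One Gaussian PI, any weight and variance | $(1+o(1))\sqrt{5\pi/2}\;n/\sqrt{\log n}$ | Theorem 4 |
| One PI, any weight and distribution | $\Theta(\sqrt n)$ | Theorems 1 and 5 |
| $k$ PIs, any weights and distributions | $\Theta(n^{1/(2k)}+\log n)$ | Theorem 3 |

General additive maps into $L^1$ achieve distortion $O(\log n)$, so the polynomial loss comes from the form of a PI. Near the diagonal, moving a point by one level costs about as much as deleting it. Far from the diagonal, deletion costs about $n$ times more. A weight depending on persistence rescales both operations equally, so one distribution must compromise between the two regimes. We show that weights depending also on birth do not help, and that for bounded $k$ the best compromise can be achieved for all diagrams simultaneously.

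In §2 we discuss earlier work, §3 recalls the dual description of $W_1$, and §4 defines the representations. The lower bounds, the matching construction and the Gaussian asymptotics are proved in §5. An optimal radial distribution is given in §6. Two technical proofs appear in Appendix A.

## 2 Related Work

Upper Lipschitz bounds for smoothed diagrams are due to Reininghaus et al. (2015), Kusano et al. (2016) and Adams et al. (2017). Divol and Polonik (2019) study which weighting functions give stability and convergence for random data. These results describe the usable weights, but do not identify the most faithful one.

In the other direction, Carrière and Bauer (2019) show that lower Lipschitz bounds for several stable Hilbert space embeddings must depend on the number of points. Pegoraro (2026) illustrates on one-point diagrams how Gaussian PIs deform distances through saturation and reweighting. The same two effects drive our lower bounds, which quantify them for every distribution. Fanning and Aktas (2026) bound the Wasserstein norm on a fixed finite support using the least eigenvalue of a Gaussian Gram matrix. We know of no earlier determination of the optimal distortion of PIs.

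The closest quantitative results concern multiscale embeddings. Charikar (2002) and Indyk and Thaper (2003) embed planar transportation distances into $L^1$ with logarithmic distortion. Chen and Wang (2021) adapt randomly shifted quadtrees to PDs by discarding the cells that meet the diagonal. Bagchi et al. (2026) obtain logarithmic bounds from hat functions capped by the distance to the diagonal. Our construction borrows the shifted quadtree (Lemma 4). It also uses the method of decomposing a dual potential, found in Shirdhonkar and Jacobs (2008) and Bagchi et al. In the cited embeddings of PDs, the shape of a point's contribution changes with its persistence. We determine the cost of permitting only $k$ shapes.

Naor and Schechtman (2007) proved the first unbounded lower bound for embedding planar transportation into $L^1$. They also showed that translation-invariant operators achieve logarithmic distortion on the torus, where there is no diagonal. The sharp lower bound is the following theorem, which we use only for the $\log n$ term of our lower bound.

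**Theorem** (Gartland and Ostrovskii, 2026, Theorem 1.1). *The space of signed measures of total mass zero on $\{0,\dots,m\}^2$, with the transportation norm of the $\ell^1$ metric, has least $L^1$ distortion $\Theta(\log m)$.*

## 3 Background on the Wasserstein Distance

Throughout, $n\ge 8$, and $c,C$ denote positive absolute constants that may change between occurrences. We write a point in birth-persistence coordinates as $u=(x,y)$. A diagram $B\in\mathcal D_n$ is then a function $\mu_B$ with nonnegative integer values on
$$G=\{(x,y)\in\mathbb Z^2: x\ge0,\ y\ge1,\ x+y\le n\}.$$
The $\ell^\infty$ distance in birth-death coordinates becomes $d(u,v)=\max(|\Delta x|,|\Delta x+\Delta y|)$, and
$$d(u,v)\le\|u-v\|_1\le3\,d(u,v),\qquad \|u-v\|_2\le\sqrt5\,d(u,v),\qquad |\Delta y|\le 2\,d(u,v).$$
The distance $W_1(B,B')$ is the least cost of a partial matching in which a matched pair costs $d(u,v)$ and an unmatched point costs $y/2$.

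A *potential* is a function $h:\mathbb R^2\to\mathbb R$ that is 1-Lipschitz for $d$ and vanishes on $\{y\le0\}$. It satisfies $|h|\le y_+/2$. Truncation at $\pm n/2$ does not change it on $G$, so we also assume $|h|\le n/2$. For $\mu:G\to\mathbb R$, let
$$\|\mu\|_W=\sup_h\langle h,\mu\rangle,\qquad \langle h,\mu\rangle=\sum_u h(u)\mu(u).$$
Kantorovich duality gives $W_1(B,B')=\|\mu_B-\mu_{B'}\|_W$; see Divol and Lacombe (2021).

A map $\Phi$ from $\mathcal D_n$ to a normed space is *additive* if it is a sum over the points of the diagram. It then extends linearly to all $\mu$. Its *distortion* is the least $D$ such that, after rescaling $\Phi$,
$$\|\mu\|_W\le\|\Phi\mu\|\le D\|\mu\|_W\tag{1}$$
for all differences $\mu$ of diagrams. Every integer-valued $\mu$ is such a difference. By homogeneity and continuity, (1) then holds for all $\mu:G\to\mathbb R$. In proofs of lower bounds we assume $D<\infty$ and normalize as in (1).

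**Lemma 1.**

(a) *If the support of $\mu$ lies in $\{y\ge s\}$ and its points are at mutual $d$-distance at least $s$, then $\|\mu\|_W\ge\frac s2\|\mu\|_1$. This always applies with $s=1$.*

(b) *Let $F$ map $\mathbb Z\times\mathbb Z_{\ge0}$ to a normed space and vanish on $\{y=0\}$. If $\|F(u)-F(v)\|\le L$ for adjacent lattice points, then $\|\sum_u\mu(u)F(u)\|\le3L\|\mu\|_W$.*

**Proof.** For (a), the function equal to $\frac s2\operatorname{sign}\mu$ on the support and to zero on $\{y\le0\}$ is 1-Lipschitz, so it extends to a potential. For (b), it suffices to treat differences of diagrams. Join each matched pair by a lattice path of length at most $3d(u,v)$, and join each unmatched point to the axis by a path of length $y$. ∎

## 4 Stacks of Persistence Images

Following Adams et al., the *persistence surface* of $\mu$ is
$$\rho=\phi*(f\mu)=\sum_u\mu(u)f(u)\phi(\cdot-u),$$
and the *persistence image* $I(\rho)$ lists the integrals of $\rho$ over the pixels. The ingredients range over the following classes.

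**The Weighting Function:** $f$ is nonnegative, continuous, piecewise differentiable, and zero on the horizontal axis. It may depend on both coordinates. The standard example is the ramp $w_b(y)=\min(y_+/b,1)$. Adams et al. take $b$ to be the largest persistence present, which on $\mathcal D_n$ is $b=n$.

**The Distribution:** $\phi$ is any differentiable probability density on $\mathbb R^2$. Those we construct are smooth and even, with mean zero.

**The Grid:** The *unit grid* consists of the unit squares centered at all points of $\mathbb Z^2$. A *fine grid* is obtained by cutting each of these into $m\times m$ equal pixels. We allow $m=\infty$, meaning the surface itself. The $L^1$ distance on a fine grid lies between that on the unit grid and that between surfaces.

A fine grid has infinitely many pixels. Since $G$ is finite, all but finitely many can be discarded while changing a finite $L^1$ distortion by a factor arbitrarily close to one. Our constructions thus yield finite vectors.

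**Definition 1.** A *$k$-stack* is a concatenation of $k$ PIs on fine grids, the $i$-th having its own weight $f_i$ and distribution $\phi_i$. We write $\Delta_k(n)$ for the infimum of the $L^1$ distortions of $k$-stacks on $\mathcal D_n$.

**Remark 1.** Some condition on cropping is necessary for the question to be about PIs. If the pixels covered only one unit square, distinct points of $G$ would display disjoint parts of $\phi$. Every additive map with nonnegative coordinates would then be a PI.

## 5 Distortion of Persistence Surfaces and Images

We prove lower bounds for arbitrary distributions in §5.1 and match them in §5.2. In §5.3 we specialize to Gaussians and find the leading constant.

### 5.1 Lower bounds for general distributions

For a single image the argument is short. It also covers the usual practice of cropping to $[0,n]^2$ at an arbitrary resolution.

**Theorem 1.** *Consider one PI. Suppose either that its grid is fine, or that its grid is invariant under $y\mapsto n-y$ and $\phi(x,-y)=\phi(x,y)$. In every $L^q$ norm, $1\le q\le\infty$, its distortion satisfies*
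$$D\ge\sqrt{n-1}.$$
*If $f=w_b$ with $b\ge1$, and $a=\min(b,n-1)$, then $D\ge\max(a,(n-1)/a)$.*

**Proof.** Let $u_j=(j,1)$ and $v_j=(j,n-1)$ for $j=0,1$. A translation in the first case, and the reflection in the second, induces a linear isometry taking the image of $\phi(\cdot-u_j)$ to that of $\phi(\cdot-v_j)$ for both $j$. By (1),
$$a_j:=\frac{f(v_j)}{f(u_j)}=\frac{\|\Phi\delta_{v_j}\|}{\|\Phi\delta_{u_j}\|}\ge\frac{n-1}{D}.$$
The same isometry and Lemma 1(a) give
$$D\ge\|\Phi(\delta_{v_0}-\delta_{v_1})\|=\|\Phi(a_0\delta_{u_0}-a_1\delta_{u_1})\|\ge\frac{a_0+a_1}{2}\ge\frac{n-1}D.$$
For $f=w_b$ we have $a_0=a_1=a$. ∎

Now fix a $k$-stack satisfying (1) in some $L^q$ norm. For finitely supported $\nu$ on $\mathbb Z^2$, let $N_i(\nu)$ be the norm of the image of $\phi_i*\nu$. This seminorm is invariant under lattice translations, and
$$\max_iN_i(f_i\mu)\le\|\Phi\mu\|\le\sum_iN_i(f_i\mu).$$
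For integers $1\le y,t\le n/4$, define
$$F_i(y)=\max_{x\in\mathbb Z\cap[0,n/2]}f_i(x,y),\qquad \omega_i(t)=N_i(\delta_{(t,0)}-\delta_{(0,0)}),\qquad s_i(y)=\sqrt{\frac{F_i(y)\,\omega_i(y)}{y}}.$$
The number $s_i(y)$ measures how much image $i$ contributes to separating points of persistence $y$ at distance $y$. The next lemma says that one image cannot contribute much at two very different heights.

**Lemma 2.** *If $y\le t\le n/4$, then $\min(s_i(y),s_i(t))\le(4D^2y/t)^{1/4}$.*

**Proof.** We first show that, for $y$ and $t$ in either order,
$$F_i(y)\,\omega_i(t)\le2D\min(y,t).\tag{2}$$
Let $u=(x,y)$ attain $F_i(y)$, and let $v=u+(t,0)\in G$. Then $f_i(u)\omega_i(t)\le2N_i(f_i(u)\delta_u)\le Dy$. Moreover,
$$f_i(u)\omega_i(t)\le N_i\bigl(f_i(u)\delta_u-f_i(v)\delta_v\bigr)+|f_i(u)-f_i(v)|\,N_i(\delta_v).$$
The first term is at most $Dt$. The second is at most the first, by the reverse triangle inequality and $N_i(\delta_u)=N_i(\delta_v)$. This proves (2). For $y\le t$ it follows that
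$$s_i(y)^2s_i(t)^2=\frac{F_i(y)\omega_i(t)\cdot F_i(t)\omega_i(y)}{yt}\le\frac{4D^2y}{t}.\qquad∎$$

Every height needs a contribution. To prove this for weights that vary with birth, we find a measure on which all $k$ weights cancel locally.

**Lemma 3.** *If $1\le y\le n/(4k)$, then $S:=\sum_is_i(y)\ge\frac12$.*

**Proof.** Consider the $M=\lfloor n/(2y)\rfloor+1>2k$ points $(jy,y)$, $0\le j<M$. Write $s_i=s_i(y)$. Set $m_i=\lceil2S/s_i\rceil$ if $s_i>0$, and $m_i=M$ otherwise.

For each $i$, split the points into $\lceil M/m_i\rceil$ blocks of at most $m_i$ consecutive points, and require $f_i\mu$ to sum to zero on every block. In total there are at most $M/2+k<M$ linear conditions. Hence they have a solution $\mu\ne0$ supported on the $M$ points.

On a block with first point $v$, the measure $f_i\mu$ equals $\sum_uf_i(u)\mu(u)(\delta_u-\delta_v)$. Each difference has $N_i(\delta_u-\delta_v)\le(m_i-1)\omega_i(y)$. Therefore
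$$N_i(f_i\mu)\le(m_i-1)\,s_i^2\,y\|\mu\|_1\le2Ss_i\,y\|\mu\|_1.$$
Summing over $i$ and using Lemma 1(a), we get $\frac y2\|\mu\|_1\le\|\Phi\mu\|\le2S^2y\|\mu\|_1$. ∎

**Theorem 2.** *In every $L^q$ norm, $1\le q\le\infty$, a $k$-stack has distortion at least $n^{1/(2k)}/1500$.*

**Proof.** Since $D\ge1$, we may assume $n^{1/k}\ge64$. Put $R=\lfloor n^{1/k}/4\rfloor$. Then $R\ge16$, $R\ge n^{1/k}/8$ and $R^k\le n/(4k)$. Let $\varepsilon=(4D^2/R)^{1/4}$.

Assign image $i$ to an index $a(i)\in\{0,\dots,k\}$ at which $s_i(R^a)$ is largest. By Lemma 2,
$$s_i(R^b)\le\varepsilon\,2^{1-|b-a(i)|}\qquad\text{for }b\ne a(i).$$
Note that $\sum_{j\ne0}2^{1-|j|}=4$.

Let $E$ be the set of indices to which no image is assigned. It is nonempty, as there are $k+1$ indices. Choose one representative image for each index outside $E$, which leaves $|E|-1$ other images.

For each $b\in E$, the representatives contribute at most $4\varepsilon$ to $\sum_is_i(R^b)$, because their indices are distinct. Each other image has $\sum_{b\in E}s_i(R^b)\le4\varepsilon$. Lemma 3 now gives
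$$\frac{|E|}2\le\sum_{b\in E}\sum_is_i(R^b)\le8\varepsilon|E|.$$
Thus $\varepsilon\ge1/16$, and $D\ge\sqrt R/512\ge n^{1/(2k)}/1500$. ∎

**Remark 2.** Suppose the weights depend only on persistence. Comparing the one-point diagrams $(0,y)$ and $(y,y)$ gives $\sum_is_i(y)^2\ge1$, which replaces Lemma 3. Theorem 2 then holds already for diagrams with at most one point. On these, every $p$-Wasserstein distance and the bottleneck distance are within a factor 2 of $W_1$, so the bound extends to them with 3000 in place of 1500.

### 5.2 A matching construction

In this subsection $t$ ranges over $1,2,4,\dots$. Let $P_t$ be convolution with the uniform probability measure on $\{0,\dots,t-1\}^2$. For adjacent $u,v$ we have $\|P_t(\delta_u-\delta_v)\|_1=2/t$. The following is the dual form of the shifted quadtree estimate.

**Lemma 4.** *Let $\beta$ be a power of two. Suppose $\kappa:\mathbb Z^2\to\mathbb R$ satisfies $|\kappa|\le L$ and $|\kappa(u)-\kappa(v)|\le L\|u-v\|_\infty/\beta$. Then, for finitely supported $\nu$,*
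$$|\langle\kappa,\nu\rangle|\le L\sum_{t\le\beta}\frac t\beta\|P_t\nu\|_1.$$

**Proof.** Write $\nu=P_\beta\nu+\sum_{t<\beta}(P_t\nu-P_{2t}\nu)$. Apply the bound $|\kappa|\le L$ to the first term. For the others, $P_{2t}\nu$ is the average of the translates of $P_t\nu$ by $\{0,t\}^2$, and such a translation changes $\kappa$ by at most $Lt/\beta$. ∎

Let $r$ be the least power of two with $r\ge n^{1/(2k)}$, so that $2\le r\le2n^{1/(2k)}$. Put $\beta_i=r^{2i}$, and let $k'\le k$ be the least index with $\beta_{k'}\ge n$. Then $\beta_{k'}\le4n^2$.

For $1\le i\le k'$, abbreviate $\alpha=\beta_{i-1}$ and $\beta=\beta_i$. Let $f_i$ be the piecewise linear function of $y$ with nodes
$$(\alpha/2,\,0),\quad(\alpha,\,r\alpha),\quad(r\alpha,\,\beta),\quad(2r\beta,\,\beta),\quad(3r\beta,\,0),$$
equal to zero outside $[\alpha/2,3r\beta]$. It is $2r$-Lipschitz. For $y\ge0$ it satisfies $f_i\le\min(ry,\beta)$, with equality on $[\alpha,2r\beta]$. Define
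$$N_i(\nu)=\sum_{t\le\beta}\frac t\beta\|P_t\nu\|_1+\frac1r\|P_\alpha\nu\|_1.\tag{3}$$
The sum serves the heights where $f_i$ is constant. The last term serves the heights where $f_i$ is rising, but only at scales above $\alpha$. Finer detail at those heights is recovered from image $i-1$.

**Lemma 5.** *For all $\mu:G\to\mathbb R$,*
$$c\|\mu\|_W\le\sum_{i=1}^{k'}N_i(f_i\mu)\le C(r+\log n)\|\mu\|_W.$$

We prove Lemma 5 in Appendix A. Together with §5.1, it determines the optimal distortion.

**Theorem 3.** *For all $k\ge1$ and $n\ge8$,*
$$c\,\bigl(n^{1/(2k)}+\log n\bigr)\le\Delta_k(n)\le C\,\bigl(n^{1/(2k)}+\log n\bigr).$$
*The upper bound is attained on the unit grid, with compactly supported distributions and with weights depending only on persistence.*

**Proof.** For the upper bound we realize (3) by a PI. For each of its terms $a\|P_t\nu\|_1$, spread mass $a/2$ uniformly on a $t\times t$ lattice square, and mass $a/2$ on the reflection of that square through the origin. Place all these squares more than $n$ apart horizontally. Call the resulting measure $p_i$ and its total mass $Z_i$.

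If $\nu$ is supported on $G$, its convolutions with different squares have disjoint supports. Hence $\|p_i*\nu\|_1=N_i(\nu)$. Let $\eta$ be a smooth even density supported in $(-\frac12,\frac12)^2$. The PI with distribution $(p_i*\eta)/Z_i$ and weight $Z_if_i$ has unit pixel values $p_i*(f_i\mu)$. Give the remaining $k-k'$ images weight zero, and apply Lemma 5.

For the lower bound, Theorem 2 leaves only $D\ge c\log n$ to prove. Let $m=\lfloor n/8\rfloor$ and $Q=(0,\lceil n/2\rceil)+\{0,\dots,m\}^2\subset G$. A function on $Q$ that is 1-Lipschitz for $d$ and vanishes at a corner is bounded by $n/4\le y/2$. It therefore extends to a potential.

So on measures of mass zero supported on $Q$, the norm $\|\cdot\|_W$ is the transportation norm of $d$. This is within a factor 3 of the transportation norm of $\ell^1$, and the theorem of Gartland and Ostrovskii applies. ∎

In particular, the number of PIs needed to reach distortion $O(\log n)$ is $(\frac12+o(1))\log n/\log\log n$.

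### 5.3 Distortion for Gaussian distributions

We now take one PI on a fine grid, with the $L^1$ norm. Its distribution is the symmetric Gaussian $g$ of variance $\sigma^2$ in each coordinate, and $g_u=g(\cdot-u)$. The weight is arbitrary, and $\|\Phi\delta_u\|=f(u)$. Put
$$\sigma_n=\frac{\sqrt{\log n}}{\pi},\qquad\Gamma_n=\sqrt{\frac5{2\pi}}\;\frac n{\sigma_n}=\sqrt{\frac{5\pi}2}\;\frac n{\sqrt{\log n}}.$$
A narrow Gaussian exaggerates small movements of persistent points, while a wide one erases oscillations. The next two lemmas make this precise, uniformly over weights and fine grids.

**Lemma 6.** *Fix $a>0$. If $\sigma\le a\sigma_n$, then $D\ge(1-o(1))\Gamma_n/a$.*

**Proof.** Let $t=\lceil(\log n)^{1/4}\rceil$, $u=(0,n)$ and $v=(t,n-2t)$. Then $d(u,v)=t$ and $\|u-v\|_2=\sqrt5\,t$. By (1), $f(u)+f(v)\ge n-t$.

Let $\ell$ be the signed Euclidean distance to the perpendicular bisector of $u$ and $v$, positive at $u$. On each unit pixel let $\psi=\pm1$ according to the sign of $\ell$ at its center. Then $\psi=\operatorname{sign}\ell$ wherever $|\ell|>1$. Hence both $\int\psi g_u$ and $-\int\psi g_v$ are at least
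$$\operatorname{Erf}\left(\frac{\sqrt5\,t/2-1}{\sqrt2\,a\sigma_n}\right)=(1-o(1))\sqrt{\frac5{2\pi}}\;\frac t{a\sigma_n},$$
where we used $t\to\infty$ and $t/\sigma_n\to0$. The claim follows from
$$Dt\ge\|\Phi(\delta_u-\delta_v)\|\ge\int\psi\,\bigl(f(u)g_u-f(v)g_v\bigr).\qquad∎$$

**Lemma 7.** *Fix $a>1$. For all sufficiently large $n$, if $\sigma\ge a\sigma_n$ then $D\ge n$.*

**Proof.** Let $M=\lceil\log^2n\rceil$ and $\nu_1(j)=(-1)^j2^{-M}\binom Mj$ for $0\le j\le M$. Put $\nu(x,y)=\nu_1(x)\nu_1(y-1)$. Then $\|\nu\|_1=1$, and $\nu$ is supported on $G$ for large $n$.

Let $\gamma$ be the one-dimensional Gaussian of standard deviation $s=a\sigma_n$. Further Gaussian smoothing contracts $L^1$, so $\|g*\nu\|_1\le\|\gamma*\nu_1\|_1^2$.

Fix $\theta\in(\pi/a,\pi)$ and write $(a\theta/\pi)^2=1+\varepsilon$, so that $\varepsilon>0$. Splitting Plancherel's integral at $|\xi|=\theta$ gives, for large $n$,
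$$\|\gamma*\nu_1\|_2^2=\frac1{2\pi}\int_{\mathbb R} e^{-s^2\xi^2}\sin^{2M}(\xi/2)\,d\xi\le\sin^{2M}(\theta/2)+e^{-s^2\theta^2}\le2n^{-1-\varepsilon}.$$
The integral of $|\gamma*\nu_1|$ outside $[-M,2M]$ is at most $2e^{-M^2/(2s^2)}$, which decays faster than any power of $n$. Cauchy–Schwarz on this interval therefore gives $\|g*\nu\|_1\le CMn^{-1-\varepsilon}$.

By (1), $0<f\le D(M+1)/2$ on the support of $\nu$. Taking $\mu=\nu/f$ in Lemma 1(a), we obtain
$$\frac1{D(M+1)}\le\|\mu\|_W\le\|\Phi\mu\|\le CMn^{-1-\varepsilon}.$$
Thus $D\ge n$ for large $n$. ∎

Slightly below the threshold $\sigma_n$, the blur can be undone on slowly varying functions. Let $K(z)$ be the mass of $g$ in the unit pixel centered at $z\in\mathbb Z^2$.

**Lemma 8.** *For $\sigma$ larger than an absolute constant, $K$ has a convolution inverse $\widetilde K\in\ell^1(\mathbb Z^2)$ with*
$$\sum_z\widetilde K(z)=1,\qquad\sum_z|\widetilde K(z)|\,\|z\|_1\le C\sigma^{12}e^{\pi^2\sigma^2}.$$

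The proof is a Fourier computation, given in Appendix A.

**Theorem 4.** *The infimum of the $L^1$ distortion of one Gaussian PI on $\mathcal D_n$, over all weights, variances and fine grids, is $(1+o(1))\Gamma_n$. Any sequence of such PIs with distortion $(1+o(1))\Gamma_n$ has $\sigma=(1+o(1))\sigma_n$. This distortion is attained on every fine grid by taking, for large $n$,*
$$\sigma^2=\frac{\log n-8\log\log n}{\pi^2},\qquad f(x,y)=\frac y2+\frac n{\log n}\quad(1\le y\le n),$$
*with $f$ linear in $y$ on $[0,1]$.*

**Proof.** The lower bound follows from Lemmas 6 and 7 as $a$ decreases to 1. The statement about $\sigma$ follows from Lemma 6 with $a<1$ and Lemma 7 with $a>1$. It remains to analyze the displayed parameters.

Since $\|\partial_xg\|_1=\sqrt{2/\pi}/\sigma$, we have $\|g_u-g_v\|_1\le\sqrt{10/\pi}\,d(u,v)/\sigma$. As in the stability proof of Adams et al., it follows for $u,v\in G$ that
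$$\|f(u)g_u-f(v)g_v\|_1\le\Bigl(1+\sqrt{\tfrac{10}\pi}\,\frac{\max_Gf}\sigma\Bigr)d(u,v)=(1+o(1))\Gamma_n\,d(u,v).$$
An unmatched point contributes $f(u)\le(1+2n/\log n)\,y/2$, and $n/\log n=o(\Gamma_n)$. Summing over an optimal matching gives $\|\Phi\mu\|\le(1+o(1))\Gamma_n\|\mu\|_W$.

Conversely, let $h$ be a potential and put $\kappa=h/(y_+/2+n/\log n)$. Then $|\kappa|\le1$, and $\kappa$ is $(C\log n/n)$-Lipschitz. Let $\psi=\widetilde K*\kappa$ on $\mathbb Z^2$. By Lemma 8,
$$\|\psi-\kappa\|_\infty\le C\,\frac{\log n}n\cdot\log^6n\cdot\frac n{\log^8n}=\frac C{\log n}.$$
Since $K$ is even and $K*\psi=\kappa$,
$$\langle h,\mu\rangle=\langle\kappa,f\mu\rangle=\langle\psi,K*(f\mu)\rangle\le(1+o(1))\|K*(f\mu)\|_1.$$
The last norm is that of the PI on the unit grid. Hence $\|\mu\|_W\le(1+o(1))\|\Phi\mu\|$ on every fine grid. ∎

## 6 Example: An Optimal Radial Distribution

The distributions in Theorem 3 consist of widely separated pieces. For one image, the optimal order is also attained by a radially decreasing distribution and the ordinary ramp. By Theorem 1, the ramp must level off at a persistence of order $\sqrt n$.

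Define $c_m$ and $b_m$ by
$$(1-z)^{-1/4}=\sum_{m\ge0}c_mz^m,\qquad(1-z)^{1/4}=1-\sum_{m\ge1}b_mz^m.$$
These coefficients are positive, with $c_m\le C(m+1)^{-3/4}$, $b_m\le Cm^{-5/4}$ and $\sum b_m=1$. Let $\gamma$ be the planar Gaussian of standard deviation $1/4$, let $P$ be convolution with $\gamma$, and let $\lambda=1-n^{-2}$. Set
$$\phi=n^{-1/2}\sum_{m\ge0}c_m\lambda^mP^m\gamma.\tag{4}$$
This is a probability mixture of centered Gaussians with variances $(m+1)/16$. It is an analogue of the Bessel potential of order $1/2$ (Stein, 1970).

**Theorem 5.** *There is an absolute constant $\delta_0>0$ such that, on every fine grid with pixel side at most $\delta_0$, the PI with distribution (4) and weight $w_{\sqrt n}$ has $L^1$ distortion at most $C\sqrt n$ on $\mathcal D_n$.*

**Proof.** Rescale the weight to $f=\min(\sqrt n\,y_+,n)$, and put $\nu=f\mu$ and $\rho=\phi*\nu$. Since $\|\nabla P^m\gamma\|_1\le C(m+1)^{-1/2}$,
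$$\|\nabla\phi\|_1\le Cn^{-1/2}\sum_m(m+1)^{-5/4}\le Cn^{-1/2}.\tag{5}$$
The weight is $\sqrt n$-Lipschitz and at most $n$. Lemma 1(b) therefore gives $\|\rho\|_1\le C\sqrt n\,\|\mu\|_W$.

For the converse, let $A=\mathrm{Id}-\sum_{m\ge1}b_m\lambda^mP^m$, which has norm at most 2 on $L^1$. Multiplying the two power series gives $\gamma*\nu=\sqrt n\,A\rho$.

More than $3/4$ of the mass of $\gamma$ lies in the central unit square. Testing against the function equal to $\operatorname{sign}\nu(u)$ on the unit square about each $u$ shows that $\|\gamma*\nu\|_1\ge\frac12\|\nu\|_1$. Thus
$$\|\nu\|_1\le4\sqrt n\,\|\rho\|_1.\tag{6}$$

Let $h$ be a potential. The quantity $|h-\lambda^mP^mh|$ is at most $C\sqrt m+m/n$, and also at most $n$. Consequently
$$\|Ah\|_\infty\le\sum_mb_m\|h-\lambda^mP^mh\|_\infty\le C\sum_mm^{-5/4}\min(\sqrt m,n)\le C\sqrt n.$$
On $G$ we have $|h/f-h/n|\le1/(2\sqrt n)$ and $|h-Ph|\le C$. Using (6),
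$$\langle h,\mu\rangle=\langle h/f,\nu\rangle\le\frac1n\int h\,(\gamma*\nu)+\frac C{\sqrt n}\|\nu\|_1\le\frac1{\sqrt n}\int(Ah)\,\rho+C\|\rho\|_1\le C\|\rho\|_1.$$
This proves the theorem for surfaces.

For pixels of side $\delta$, apply the $L^1$ Poincaré inequality on each pixel, followed by (5) and (6):
$$0\le\|\rho\|_1-\|I(\rho)\|_1\le C\delta\|\nabla\phi\|_1\|\nu\|_1\le C\delta\|\rho\|_1.$$
Choose $\delta_0$ so that the last bound is at most $\frac12\|\rho\|_1$. ∎

## 7 Conclusion

For diagrams on $n+1$ integer levels and fine grids, a single PI can approximate $W_1$ in the $L^1$ norm within a factor of order $\sqrt n$, and no better. Reaching this order requires changing both the linear weight and the Gaussian distribution. Concatenating $k$ images lowers the distortion to order $n^{1/(2k)}$, until it meets the logarithmic bound shared by all additive maps into $L^1$. Among Gaussian PIs, minimizing distortion determines the variance to first order.

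These are worst-case statements, and they do not predict classification accuracy on a particular dataset. The polynomial lower bounds hold in every $L^q$ norm, but we have matched them only for $q=1$. The best constant in front of $\sqrt n$ also remains open.

## Appendix A: Proofs of Lemma 5 and Lemma 8

**Proof of Lemma 5.** As before, $\alpha=\beta_{i-1}$ and $\beta=\beta_i=r^2\alpha$.

*Upper bound.* For adjacent $u,v$ we have $N_i(\delta_u)\le3$ and
$$N_i(\delta_u-\delta_v)\le\frac{2(1+\log_2\beta)}\beta+\frac2{r\alpha}.$$
Since $f_i$ is $2r$-Lipschitz and at most $\beta\le4n^2$,
$$N_i\bigl(f_i(u)\delta_u-f_i(v)\delta_v\bigr)\le6r+2(1+\log_2\beta)+2r\le C(r+\log n).$$
The endpoints of the support of $f_i$ have ratio $6r^3<r^6$, so each height lies in at most three supports. Thus at most six indices contribute for a given pair $u,v$, and Lemma 1(b) applies.

*Lower bound.* Let $h$ be a potential. We first cut it into horizontal bands. Put $\tau_0=1$. For $i\ge1$, let $\tau_i(y)$ be 0 for $y\le2\beta_i$, 1 for $y\ge4\beta_i$, and linear in between. Define $h_i=(\tau_{i-1}-\tau_i)h$, so that $h=\sum_{i=1}^{k'}h_i$ on $G$.

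Because $|\tau_i'|\le2/y$ and $|h|\le y/2$ for $y>0$, each $h_i$ is $C$-Lipschitz. It satisfies $|h_i|\le\min(y_+/2,2\beta)$ and vanishes for $y\ge4\beta$. For $i\ge2$ it also vanishes for $y\le2\alpha$.

Next let
$$e_i=h_i\cdot\Bigl(\frac1{ry}-\frac1\beta\Bigr)_+\quad\text{for }y>0,\qquad e_i=0\quad\text{for }y\le0.$$
Then $|e_i|\le1/(2r)$. At points of $G$ where $h_i\ne0$ we have $\alpha\le y\le2r\beta$, and so $f_i=\min(ry,\beta)$. Hence $h_i=f_ih_i/\beta+f_ie_i$ on $G$.

Let $P_\alpha^*e_i(u)$ be the average of $e_i(u+z)$ over $z\in\{0,\dots,\alpha-1\}^2$. Define the remainder
$$\zeta_i=f_i\cdot(e_i-P_\alpha^*e_i).$$
Since $\beta_0=1$, we have $\zeta_1=0$.

For $i\ge2$, the function $e_i$ is Lipschitz, is supported in $2\alpha\le y\le r\alpha$, and has $|\nabla e_i|\le C/(ry)$ almost everywhere. The shifts $z$ do not decrease height. Therefore, for $y>0$,
$$|e_i-P_\alpha^*e_i|\le\frac{C\alpha}{ry},\qquad|\nabla(e_i-P_\alpha^*e_i)|\le\frac C{ry}.$$
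The remainder $\zeta_i$ vanishes outside the strip $\alpha\le y\le r\alpha$. Using $f_i\le ry$ and $|f_i'|\le2r$, we see that $|\zeta_i|\le C\alpha$ and that $\zeta_i$ is $C$-Lipschitz.

On this strip the preceding weight $f_{i-1}$ is constant, with value $\beta_{i-1}=\alpha$. Thus $\zeta_i=f_{i-1}\,\zeta_i/\beta_{i-1}$. Setting $\zeta_{k'+1}=0$ and collecting terms, we obtain
$$\langle h,\mu\rangle=\sum_{i=1}^{k'}\left[\Bigl\langle\frac{h_i+\zeta_{i+1}}{\beta_i},\,f_i\mu\Bigr\rangle+\bigl\langle e_i,\,P_{\beta_{i-1}}(f_i\mu)\bigr\rangle\right].$$
The function $(h_i+\zeta_{i+1})/\beta_i$ is bounded by $C$ and is $(C/\beta_i)$-Lipschitz. By Lemma 4, the first pairing is at most $C$ times the sum in (3), evaluated at $f_i\mu$. Since $|e_i|\le1/(2r)$, the second pairing is at most the last term of (3). Hence $\langle h,\mu\rangle\le C\sum_iN_i(f_i\mu)$, and we take the supremum over $h$. ∎

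**Proof of Lemma 8.** The kernel factors as $K=K_1\otimes K_1$. By Poisson summation, the Fourier series of $K_1$ is
$$Q(\xi)=\sum_{m\in\mathbb Z}H(\xi+2\pi m),\qquad H(\theta)=e^{-\sigma^2\theta^2/2}\,\frac{\sin(\theta/2)}{\theta/2}.$$
Let $|\xi|\le\pi$. The term $m=0$ is at least $\frac2\pi e^{-\sigma^2\xi^2/2}$. All terms with $|\xi+2\pi m|\le2\pi$ are nonnegative, and the rest have total absolute value at most $Ce^{-2\pi^2\sigma^2}$. So for large $\sigma$,
$$Q(\xi)\ge\tfrac12e^{-\sigma^2\xi^2/2}.$$

For $j\le3$ and $\sigma\ge1$ we have $|H^{(j)}(\theta)|\le C\sigma^{2j}(1+|\theta|)^je^{-\sigma^2\theta^2/2}$. Also $(\xi+2\pi m)^2-\xi^2\ge4\pi^2|m|(|m|-1)$. Summing over $m$ gives
$$|Q^{(j)}(\xi)|\le C\sigma^{2j}e^{-\sigma^2\xi^2/2}\le C\sigma^{2j}Q(\xi).$$
Therefore $1/Q$ and its first three derivatives are bounded by $C\sigma^6e^{\pi^2\sigma^2/2}$. Integrating by parts three times, the Fourier coefficients $\widetilde K_1$ of $1/Q$ satisfy
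$$|\widetilde K_1(l)|\le C\sigma^6e^{\pi^2\sigma^2/2}(1+|l|)^{-3}.$$
Their sum is $1/Q(0)=1$. The kernel $\widetilde K=\widetilde K_1\otimes\widetilde K_1$ has the stated properties. ∎
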